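# When Does Bregman Iteration Stop? A Criterion for Finite Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Osher, Goldfarb, and Darbon showed that Bregman iteration solves basis pursuit exactly in finitely many steps. We ask when the same holds for $\min\{J(u):Au=f\}$ with other convex $J$. Let $J$ be finite and semialgebraic, let $A$ have full row rank, and let the minimum always be attained. We prove that the iteration terminates for every $f$, once its parameter $\mu$ is small enough, if and only if the norm of the shortest Lagrange multiplier takes finitely many values as $f$ varies. Two steps then suffice. This identifies the sampling patterns for which complex Fourier basis pursuit and matrix completion terminate on all data.

For arbitrary $\mu$, a norm gives termination for all matrices and data exactly when it is polyhedral. If the matrices have orthonormal rows and at least four columns, the only other semialgebraic norms with this property are those whose dual ball is a Euclidean ball with disjoint caps removed. For polyhedral norms and centered isotropic Gaussian data, we also find the exact tail asymptotics of the iteration count, whose mean is infinite.

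**Key words.** Bregman iteration, finite termination, augmented Lagrangian method, dual certificate, semialgebraic function

**AMS subject classifications.** 90C25, 65K05, 52A20, 14P10

## 1. Introduction.

Let $J:\mathbb R^n\to\mathbb R$ be convex, let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $f\in\mathbb R^m$. Bregman iteration [13, 21] approaches the problem

$$h(f):=\min_u\{J(u):Au=f\}\tag{1.1}$$

by fixing $\mu>0$, setting $u^0=0$ and $f^0=0$, and computing

$$f^{k}=f+(f^{k-1}-Au^{k-1}),\qquad u^{k}\in\arg\min_u\ \mu J(u)+\tfrac12\|Au-f^{k}\|^2.\tag{1.2}$$

An iterate with $k\ge1$ and $Au^k=f$ solves (1.1). We write $K=K(f,\mu)$ for the first such $k$, and $K=\infty$ if there is none.

Yin, Osher, Goldfarb, and Darbon [21] proved that $K<\infty$ when $J$ is the $\ell_1$-norm. They also gave a sufficient condition for other functions $J$, and hoped that the phenomenon would reach wider classes of problems. We ask the converse question: *exactly which problems does Bregman iteration solve in finitely many steps?*

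"The polyhedral ones" is not the answer. With $A=I$, the iteration also terminates for the Euclidean norm, the complex $\ell_1$-norm, and the nuclear norm. What these examples share with basis pursuit is a property of the *slope*

$$s(f):=\min\{\|y\|:y\in\partial h(f)\},$$

which is the norm of the shortest Lagrange multiplier, or dual certificate, of (1.1). In each of them, $s$ takes finitely many values.

Our main result, Theorem 3.4, shows that this is the exact criterion for small $\mu$. For semialgebraic $J$ with attained minima, the following are equivalent:

- for every $f$, the iteration terminates for some arbitrarily small values of $\mu$;
- for every $f$, it terminates within two steps for all small $\mu$;
- the slope takes finitely many values.

The difficulty is to exclude termination at an arbitrarily late step. We do so by an alternative that needs no semialgebraicity: if the multiplier is unique, then either $K\le2+c\mu$ or $K=\infty$, with $c$ independent of $\mu$.

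For a fixed matrix, the criterion does not imply termination for all $\mu$, and we give a counterexample. For the two classes of matrices named in the abstract, we obtain classifications of norms that hold for all $\mu$.

Section 2 reviews earlier work and the dual form of (1.2). Section 3 proves the criterion, and section 4 applies it to three standard models. Section 5 contains the classifications and the results on the mean of $K$. Section 6 concludes.

## 2. Background.

### 2.1. Earlier work on finite termination.

Iteration (1.2) is the method of multipliers [21, section 3.4], and thus the proximal point method for the dual problem [17]. It terminates for all $f$ and $\mu$ when $h$ is polyhedral, a fact going back to Polyak and Tret'yakov [15] and Bertsekas [1]. Yin and Osher [20] studied inexact steps in this case. Rockafellar [16] and Ferris [9] extended finite termination to sharp and weak sharp optima. These conditions are sufficient, and they work from every starting point. For nonpolyhedral conic problems, recent work on related methods gives linear rates instead [7].

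Exactness of a *single* dual step is well understood. It was characterized by Bertsekas [1], and appears as exact regularization in Friedlander and Tseng [10] and as an affine solution path in Bungert and Burger [5]. Part 1 of Lemma 3.1 is a form of this known condition. Regularization paths that decompose into nonlinear eigenvectors are studied in [6]. We know of no earlier characterization of the problems that terminate after an unrestricted number of steps.

Two ideas in the proof of Theorem 3.4 are borrowed. One is the use of stratifications to obtain finitely many critical values [3]. The other is the link between identifiable manifolds and relative interiors of subdifferentials [8].

### 2.2. The dual sequence.

**Assumption 1.** The function $J$ is finite and convex, $A$ has rank $m$, and the minimum in (1.1) is attained for every $f$.

This is assumed throughout, and the attainment is automatic for seminorms. The function $h$ is then finite and convex, and
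$$\partial h(f)=\{y:A^\top y\in\partial J(u_{\rm opt})\}$$
for any solution $u_{\rm opt}$ of (1.1). Let $y^*=y^*(f)$ be the shortest element of this set. The slope $s=\|y^*\|$ is lower semicontinuous, because $\partial h$ has a closed graph.

Put $r^k=f-Au^k$ and $y^k=(f^k-Au^k)/\mu$. Then $y^0=0$, and for $k\ge1$,

$$y^k\in\partial h(f-r^k),\qquad r^k=\mu(y^k-y^{k-1}).\tag{2.1}$$

These relations determine $y^k$ uniquely from $y^{k-1}$. In particular, $K\le k+1$ if and only if $y^k\in\partial h(f)$. The following facts are standard [4, 11].

**Lemma 2.1.**

1. *The sequences $\|r^k\|$ and $\|y^k-y^*\|$, $k\ge1$, are nonincreasing, and $\|r^k\|\le\mu s(f)/k$.*
2. *We have $\|y^1-y^*\|^2\le s(f)^2-\|y^1\|^2$, and $y^1\to y^*$ as $\mu\to0$.*

*Proof.* Let $h^*$ be the conjugate of $h$. The function $\Phi=h^*-\langle f,\cdot\rangle+h(f)$ is nonnegative and vanishes at $y^*$, and $-r^j\in\partial\Phi(y^j)$. Monotonicity gives $\|r^{j+1}\|^2\le\langle r^j,r^{j+1}\rangle$. The subgradient inequality gives

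$$\Phi(y^j)+\frac{\|r^j\|^2}{2\mu}\le\frac\mu2\left(\|y^{j-1}-y^*\|^2-\|y^j-y^*\|^2\right),\qquad \Phi(y^j)-\Phi(y^{j+1})\ge\frac{\|r^{j+1}\|^2}{\mu}.$$

The second inequality implies $\Phi(y^j)\ge(k-j)\|r^k\|^2/\mu$ for $j\le k$. Summing the first over $j\le k$ completes part 1.

Monotonicity also gives $\|y^1\|^2\le\langle y^1,y^*\rangle$, which is the inequality in part 2. Finally, $\|y^1\|\ge s(f-\mu y^1)$, so lower semicontinuity yields the limit. ∎

If $J$ is a seminorm, then $h$ is the support function of $P=\{y:A^\top y\in\partial J(0)\}$, and $\partial h(f)$ is the face of $P$ exposed by $f$. In this case (2.1) reads

$$y^k=\Pi_P(y^{k-1}+f/\mu),\tag{2.2}$$

where $\Pi$ denotes Euclidean projection. Thus $K$ depends only on $f/\mu$, and termination for all $f$ at one value of $\mu$ implies it at every value. We then say that the iteration *always terminates*.

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. We use two standard facts [2]:

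- Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic.
- The domain of a semialgebraic function splits into finitely many connected semialgebraic analytic manifolds, called strata, on each of which the function is analytic. The strata of largest dimension can be taken to be open in the domain.

## 3. Bregman iterations for general regularizers.

### 3.1. Formulations.

For $y\in\mathbb R^m$, define the closed convex set $C(y)=\{x:y\in\partial h(x)\}$. We call the data $f$

- *straight* if $f-ty^*\in C(y^*)$ for some $t>0$, and hence for all smaller $t\ge 0$;
- *nondegenerate* if $y^*$ lies in the relative interior $\operatorname{ri}\partial h(f)$.

Data with a unique multiplier are nondegenerate, so almost every $f$ is nondegenerate.

**Lemma 3.1.**

1. *$K(f,\mu)\le2$ if and only if $f-\mu y^*\in C(y^*)$.*
2. *If $s$ has a local minimum at $f$, then $f$ is straight.*
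3. *If $f$ is straight and $\partial h$ is differentiable at $f$, then $\nabla^2h(f)\nabla h(f)=0$.*

*Proof.* By Lemma 2.1, $\|y^1\|\le s(f)$. So $y^1\in\partial h(f)$ if and only if $y^1=y^*$, and part 1 follows from (2.1).

At a local minimum of $s$ we have $\|y^1\|\ge s(f-\mu y^1)\ge s(f)$ for small $\mu$. Lemma 2.1 then gives $y^1=y^*$, which proves part 2.

For part 3, differentiate the relation $y^*\in\partial h(f-ty^*)$ at $t=0$. ∎

### 3.2. Motivation.

Let $A=I$ and $J=\|\cdot\|_1$. By (2.2), $y^k_j=\operatorname{sgn}(f_j)\min\{k|f_j|/\mu,1\}$. For $f\ne0$ this gives

$$K=\Big\lceil \mu\big/\min_{f_j\ne0}|f_j|\Big\rceil+1,\qquad s(f)^2=\#\{j:f_j\ne0\}.\tag{3.1}$$

The same formulas hold when the $f_j$ are complex numbers or vectors. They also hold for the nuclear norm, with singular values in place of the $|f_j|$.

Sharpness does not explain these latter cases. If $P$ is a disc, the iterates reach the optimum only because they start on the line through the origin and $f$. If the disc is deformed into an ellipse, $s$ varies with the direction of $f$. By Lemma 3.1, two steps then fail for almost all data. We now show that, for small $\mu$, further steps cannot help.

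### 3.3. Termination results.

Let $C_f=\{x:\partial h(f)\subset\partial h(x)\}$, and let $T_f$ be the closed cone generated by $C_f-f$. Define

$$\varepsilon(f)=\inf_{\zeta\in T_f,\ \|\zeta\|=1}\ \sup_{x\in C_f}\langle x-f,\zeta\rangle,$$

with $\inf\emptyset=+\infty$.

**Lemma 3.2.** *We have $\varepsilon(f)>0$. If $k\ge1$, $y^{k+1}\in\operatorname{ri}\partial h(f)$, and $y^k\ne y^{k+1}$, then $\|r^k\|\ge\varepsilon(f)$.*

*Proof.* The supremum is nonnegative and lower semicontinuous in $\zeta$. If it vanished at a unit vector $\zeta\in T_f$, then $\zeta$ would have nonpositive inner product with all of $T_f$, including itself. Compactness therefore gives $\varepsilon(f)>0$.

Put $\bar y=y^{k+1}$. We claim that $C(\bar y)=C_f$. Let $x\in C(\bar y)$. For every $y\in\partial h(f)$,
$$\langle y,x-f\rangle\le h(x)-h(f)=\langle\bar y,x-f\rangle.$$
A linear function maximized at a relative interior point is constant, so equality holds for all these $y$. Hence they all belong to $\partial h(x)$, and $x\in C_f$. The reverse inclusion is clear.

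Let $z=y^k-\bar y$ and $\zeta=z/\|z\|$. Step $k+1$ of (2.1) says that $f+\mu z\in C_f$, so $\zeta\in T_f$. For any $x\in C_f$, step $k$ and monotonicity give $\langle f-r^k-x,z\rangle\ge0$. Thus $\langle x-f,\zeta\rangle\le\|r^k\|$. ∎

**Theorem 3.3.**

1. *If the multiplier at $f$ is unique, then for every $\mu>0$,*
$$K(f,\mu)\le2+\frac{\mu\,s(f)}{\varepsilon(f)}\qquad\text{or}\qquad K(f,\mu)=\infty.$$
2. *If $f$ is nondegenerate and not straight, then $K(f,\mu)=\infty$ for all sufficiently small $\mu$.*

*Proof.* Suppose that $3\le K<\infty$. Then $y^{K-1}\in\partial h(f)$ and $y^{K-2}\ne y^{K-1}$. If $y^{K-1}$ is in the relative interior, Lemmas 2.1 and 3.2 give

$$\varepsilon(f)\le\|r^{K-2}\|\le\frac{\mu s(f)}{K-2}.\tag{3.2}$$

This proves part 1.

For part 2, Lemma 2.1 shows that $\sup_{k\ge1}\|y^k-y^*\|\to0$ as $\mu\to0$. So (3.2) applies for small $\mu$, and it is impossible once $\mu s(f)<\varepsilon(f)$. Lemma 3.1 excludes $K\le2$. ∎

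**Theorem 3.4.** *Let $J$ be semialgebraic. Under Assumption 1, the following are equivalent:*

1. *For every $f$, there are arbitrarily small $\mu$ with $K(f,\mu)<\infty$.*
2. *For every $f$, $K(f,\mu)\le2$ for all sufficiently small $\mu$.*
3. *The slope $s$ takes finitely many values on $\mathbb R^m$.*

*Proof.* A lower semicontinuous function with finitely many values has a local minimum at every point. So statement 3 implies statement 2 by Lemma 3.1. Statement 2 clearly implies statement 1.

It remains to show that if $s$ takes infinitely many values, then some $f$ is nondegenerate and not straight.

*Part (i): straight data have finitely many slopes.* Consider the semialgebraic set

$$Z=\{y:\ x\in C(y)\text{ and }x-ty\in C(y)\text{ for some }x\text{ and some }t>0\}.$$

It contains $y^*(f)$ for every straight $f$, and $h^*$ is finite on it. Stratify $Z$ so that $h^*$ is smooth on each stratum, and let $y(\tau)$ be a smooth curve in a stratum with $y(0)=y$.

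For any $x\in C(y)$, the function $h^*(y(\tau))-\langle x,y(\tau)\rangle$ has a minimum at $\tau=0$. Hence $\langle x,y'(0)\rangle$ has the same value for all $x\in C(y)$. Comparing $x$ with $x-ty$ gives $\langle y,y'(0)\rangle=0$. The norm is therefore constant on each stratum, and $\mathcal V=\{\|y\|:y\in Z\}$ is finite.

*Part (ii): choice of the data.* The set $M=\{x:s(x)\notin\mathcal V\}$ is nonempty and semialgebraic, and it contains no straight point. Choose $f\in M$ near which $M$ is a smooth manifold and $h|_M$ is smooth. Let $T$ be the tangent space of $M$ at $f$.

For each $y\in\partial h(f)$, the function $h-\langle y,\cdot\rangle$ is minimized on $M$ at $f$. So all these $y$ have the same projection onto $T$, that is,
$$\partial h(f)\subset y^*+T^\perp.$$

*Part (iii): $f$ is nondegenerate.* Suppose not. Then $\partial h(f)$ has an outer unit normal $v$ at $y^*$ that is parallel to its affine hull. In particular, $v\in T^\perp$.

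Put $w=y^*+v$, whose projection onto $\partial h(f)$ is $y^*$. Apply part 2 of Lemma 2.1 to the convex function $h-\langle w,\cdot\rangle$, with parameter $t\downarrow0$. This gives points $x_t$ and $y_t$ with

$$y_t\in\partial h(x_t),\qquad y_t\to y^*,\qquad x_t=f+t(w-y_t)=f+tv+o(t).$$

Since $s(x_t)\le\|y_t\|$ and $s$ is lower semicontinuous, $s(x_t)\to s(f)$. The set $\mathcal V$ is finite and omits $s(f)$, so $x_t\in M$ for small $t$. It follows that $v\in T$, a contradiction.

By Theorem 3.3, statement 1 fails at this $f$. ∎

The criterion has a local form. For generic data, termination at small $\mu$ means that $h$ locally solves the eikonal equation $\|\nabla h\|=\text{const}$.

**Corollary 3.5.** *Let $J$ be semialgebraic. For every $f$ outside a semialgebraic set of dimension less than $m$, exactly one of the following holds:*

1. *$s$ is constant near $f$, and $K(f,\mu)\le2$ for all small $\mu$.*
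2. *$\nabla^2h(f)\nabla h(f)\ne0$, and $K(f,\mu)=\infty$ for all small $\mu$.*

*Proof.* On each open stratum of $h$, the analytic map $\nabla(s^2)=2\nabla^2h\,\nabla h$ vanishes either identically or only on a set of lower dimension. Apply Lemma 3.1 and Theorem 3.3. ∎

## 4. Applications.

We first consider basis pursuit with complex unknowns, identifying $\mathbb C$ with $\mathbb R^2$.

**Theorem 4.1.** *Let $J$ be the $\ell_1$-norm on $\mathbb C^n$, and let $A\in\mathbb C^{m\times n}$ have rank $m$ and columns of equal norm. The iteration always terminates if and only if any two columns are parallel or orthogonal.*

*For a partial discrete Fourier matrix, this holds if and only if the sampled frequencies form a coset of a subgroup of $\mathbb Z_n$.*

*Proof.* Scale the columns to have norm one. If any two are parallel or orthogonal, then $h$ is the complex $\ell_1$-norm in an orthonormal basis, and (3.1) applies.

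Otherwise, let $\nu\in(0,1)$ be the largest modulus of an inner product of nonparallel columns. After relabeling and changing a phase, $a_1^*a_2=\nu$. The shortest solution $y_\theta$ of $a_1^*y=1$, $a_2^*y=e^{i\theta}$ satisfies

$$\|y_\theta\|^2=\frac{2-2\nu\cos\theta}{1-\nu^2},\qquad y_0=\frac{a_1+a_2}{1+\nu}.$$

If $a_l$ is parallel to neither $a_1$ nor $a_2$, then $|a_l^*y_0|\le2\nu/(1+\nu)<1$. Hence $y_\theta=y^*(a_1+e^{i\theta}a_2)$ for small $\theta$. The slope takes infinitely many values, and Theorem 3.4 applies.

For a set $\Omega$ of $m$ frequencies, the condition says that $|\sum_{\omega\in\Omega}e^{2\pi i\omega d/n}|\in\{0,m\}$ for every $d$. Cosets satisfy it. Conversely, let $G$ be the subgroup generated by $\Omega-\Omega$. The modulus equals $m$ for exactly $n/|G|$ values of $d$, so Parseval's identity gives $m^2n/|G|=mn$. Thus $|G|=m$, and $\Omega$ is a coset of $G$. ∎

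**Theorem 4.2.** *Let $J$ be the nuclear norm on real matrices, and let $A$ sample the entries in a nonempty set $\Omega$. The iteration always terminates if and only if $\Omega$ is a union of rectangles that share no rows or columns.*

*Proof.* Here $P$ consists of the matrices supported on $\Omega$ with spectral norm at most one. For such a union of rectangles, $h$ is the sum of the nuclear norms of the blocks, and (3.1) applies.

Otherwise, some $2\times2$ submatrix has exactly three sampled entries. Take data supported on those entries. Deleting the other entries of a multiplier leaves a multiplier, so $y^*$ is supported there too. Near $(a,b,c)=(1,0,0)$,

$$\begin{pmatrix}a&b\\c&0\end{pmatrix}\in P\iff a\le\sqrt{(1-b^2)(1-c^2)}.$$

The right side is strictly concave near the origin. Every nearby boundary point is therefore $y^*(f)$ for some $f$. Its squared norm is $1+b^2c^2$, which takes infinitely many values. ∎

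Anisotropic total variation is polyhedral, so it always gives termination. The isotropic version behaves differently.

**Theorem 4.3.** *On an $N\times N$ grid with $N\ge2$, let $A=I$ and*
$$J(u)=\sum_{i,j}\sqrt{(u_{i+1,j}-u_{ij})^2+(u_{i,j+1}-u_{ij})^2},$$
*omitting differences that leave the grid. For almost every image $f$, we have $K(f,\mu)=\infty$ for all sufficiently small $\mu$.*

*Proof.* We have $h=J$, which is smooth near almost every $f$. The pixel $f_{11}$ occurs in only one term. Fix generic values of the other pixels, and let $(\cos\theta,\sin\theta)$ be the direction of $(f_{21}-f_{11},f_{12}-f_{11})$. Then $d\theta/df_{11}\ne0$, and

$$s(f)^2=(\cos\theta+\sin\theta)^2+(\cos\theta+\alpha)^2+(\sin\theta+\beta)^2+\gamma,$$

with $\alpha,\beta,\gamma$ independent of $f_{11}$. This trigonometric polynomial contains $\sin2\theta$, so its derivative has finitely many zeros. Fubini's theorem and Corollary 3.5 finish the proof. ∎

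## 5. Extensions.

In this section $J$ is a norm with dual ball $Q=\partial J(0)$, and $\mu>0$ is arbitrary.

### 5.1. Arbitrary matrices.

**Theorem 5.1.** *A norm on $\mathbb R^n$, $n\ge2$, gives termination for all matrices of full row rank and all data if and only if it is polyhedral. Matrices with two rows suffice to test this.*

*Proof.* Sufficiency is classical. For necessity we use Klee's theorem [12]: a convex body is a polytope if all its planar sections through a fixed interior point are polygons.

Suppose that a central planar section of $Q$ is not a polygon. Its extreme points then accumulate at a boundary point $\bar y$ from one side. Matrices with two rows realize every invertible linear image of this section as $P$. We may therefore arrange that $\bar y=(1,1)$ and that the one-sided tangent direction on that side is $(-1,0)$.

Take $f=(0,1)$. Then $P\subset\{y_2\le1\}$, and every maximizer of $\langle f,\cdot\rangle$ has $y_1\ge1$. Moreover, every outer normal $\nu$ at $\bar y$ has $\nu_1\ge0$.

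Suppose that $y^k_1<1\le y^{k+1}_1$. The vector $\nu=y^k+f/\mu-y^{k+1}$ is an outer normal at $y^{k+1}$, and $\nu_1<0$. Testing it against $y^k$ gives $\|\nu\|^2\le\nu_2/\mu$, so $\nu_2>0$. Testing it against $\bar y$ gives

$$\nu_1(1-y_1^{k+1})+\nu_2(1-y_2^{k+1})\le0.$$

Both terms are nonnegative, so $y^{k+1}=\bar y$. This contradicts $\nu_1<0$. Since $y^0=0$, no iterate is optimal. ∎

### 5.2. Matrices with orthonormal rows.

The experiments in [21] use matrices with $AA^\top=I$. Identifying $\mathbb R^m$ with the row space $E$, we then have $P=Q\cap E$. The shears used above are no longer available, and more norms survive.

Call $Q$ a *capped ball* if
$$Q=\{p:\|p\|\le R,\ \langle n_i,p\rangle\le b_i\text{ for }i=1,\dots,N\},\qquad N\ge0,$$
where $b_i>0$ and the open caps $S_i=\{p:\|p\|=R,\ \langle n_i,p\rangle>b_i\}$ are pairwise disjoint.

**Theorem 5.2.** *Let $J$ be a semialgebraic norm on $\mathbb R^n$, $n\ge4$. The iteration terminates for all matrices with orthonormal rows and all data if and only if $Q$ is a polytope or a capped ball. Matrices with at most three rows suffice to test this.*

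*Proof.* Let $B$ and $S$ denote the unit ball and the unit sphere.

*Part (i): sufficiency.* Central sections of a capped ball are capped balls. So it suffices to treat (2.2) with $P$ a capped ball of dimension at least two, $R=1$, and $f\ne0$.

If $f/\|f\|\in P$, the iterates follow the ray through $f$ and stop on $S$. Otherwise $f/\|f\|\in S_i$ for some $i$. The disc $D=B\cap\{\langle n_i,p\rangle=b_i\}$ lies in $P$, because the caps are disjoint. Let $\Delta=\operatorname{conv}(\{0\}\cup D)$.

Let $x$ lie in the cone over $D$ but outside $\Delta$. Then $\langle n_i,\Pi_Bx\rangle\ge b_i$, so the projection of $x$ onto $B\cap\{\langle n_i,p\rangle\le b_i\}$ lies in $D$. It thus equals $\Pi_Px$, and by symmetry it lies in $\operatorname{span}(x,n_i)$.

All iterates therefore stay in $\Delta\cap\operatorname{span}(f,n_i)$, which is a triangle or a segment. They coincide with the iterates for that polytope, and so they terminate.

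*Part (ii): the boundary consists of flat and spherical pieces.* From now on, assume termination for all sections of dimension at most three. The boundary $\partial Q$ is the closure of finitely many connected analytic hypersurfaces. On one that is not flat, the second fundamental form $\mathrm{II}$ is nonzero on a dense set.

At such a point $p$, choose a tangent vector $v$ with $\mathrm{II}(v,v)\ne0$, and put $E=\operatorname{span}(p,v)$. In $Q\cap E$, the point $p$ is exposed, and its normal cone is a ray $\mathbb R_+f$. By Theorem 3.3, $f$ must be straight. So $p$ is parallel to $f$, and $p\perp v$. These vectors $v$ span the tangent space. The hypersurface therefore lies on a sphere centered at the origin.

Let $H_i=\{\langle n_i,p\rangle=b_i\}$, with $b_i>0$, be the distinct hyperplanes containing flat pieces. Let $X\supset Q$ be the intersection of the corresponding half-spaces. If there is no spherical piece, then $Q=X$ is a polytope.

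Otherwise, rescale so that some piece lies on $S$. Let $U$ be a connected component of $S\cap\operatorname{int}X$ that meets this piece. Inside $\operatorname{int}X$, the boundary $\partial Q$ lies on finitely many concentric spheres. Hence $U\cap\partial Q$ is open and closed in $U$, and $\overline U\subset\partial Q$.

Put $\Gamma_i=S\cap H_i$. Let $Y$ be the union of the pairwise intersections of the $\Gamma_i$, together with those $\Gamma_i$ that are single points. It has codimension at least two in $S$. Call $i$ *active* if $\overline U$ meets $\Gamma_i\setminus Y$. Near such a point, $U$ fills one side of $\Gamma_i$, and the cap $S_i$ fills the other.

*Part (iii): $\Gamma_i\subset\overline U$ for every active $i$.* Suppose not. Then $\overline U\cap(\Gamma_i\setminus Y)$ is open in $\Gamma_i$, nonempty, and not dense. Its boundary lies in $Y$ and has dimension $n-3$. It therefore contains an open part of an $(n-3)$-sphere $\Gamma_i\cap H_j$.

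This sphere spans $H_i\cap H_j$, and three facet hyperplanes cannot share a flat of codimension two. So we can choose a point $q\in\overline U$ on the sphere that lies on no third hyperplane. The vectors $q,n_i,n_j$ are independent. Near $q$, the set $S\cap\operatorname{int}X$ is a connected quadrant, and thus lies in $U$. Also $Q\subset X$, and $\partial Q\subset S\cup\partial X$ near $q$. Consequently $Q$ coincides with $B\cap X$ near $q$.

We now construct a three-dimensional section on which the iteration does not terminate. Choose $c\in H_i$ near $q$ with $\|c\|<1$. Let $w\ne0$ be the projection of $n_j$ onto $\{n_i,c\}^\perp$. Since $n\ge4$, there is a plane $V\subset\{n_i,c\}^\perp$ containing $w$. Use orthonormal coordinates on $V$ with first axis $-w$. Then $Q\cap(c+V)=c+\Sigma$, where

$$\Sigma=\{\xi:\|\xi\|\le\rho,\ \xi_1\ge d\},\qquad \rho=\sqrt{1-\|c\|^2},\qquad d=\frac{\langle n_j,c\rangle-b_j}{\|w\|}.$$

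We arrange that $0<d<\rho$ by first choosing $c\in H_i\cap H_j$ and then moving it slightly across $H_j$ within $H_i$.

Let $E=\mathbb Rc\oplus V$, and write $\Pi_En_j=w+\gamma c$. The outer normals of $Q\cap E$ at $c+\xi$, $\xi\in\Sigma$, include:

- $c$, at every point;
- $c+\xi$, on the arc of $\Sigma$;
- $w+\gamma c$, on its chord.

Let $z\in V$ with $\|z\|\le2\rho$, and put $\xi=\Pi_\Sigma z$. Then $z-\xi=\alpha\xi+\beta w$, where $\alpha,\beta\ge0$ are the multipliers of the arc and the chord. They are uniformly bounded, since the arc and chord meet transversally. The identity

$$z-\xi+\Lambda c=\alpha(c+\xi)+\beta(w+\gamma c)+(\Lambda-\alpha-\beta\gamma)c$$

shows that $\Pi_{Q\cap E}(c+z+\Lambda c)=c+\Pi_\Sigma z$ for all such $z$ and all sufficiently large $\Lambda$.

Fix a point $a$ of the open arc with $a_2\ne0$, and a number $0<t<d/a_1$. For the data $f/\mu=(\Lambda+1)c+ta$, the iterates are $y^k=c+\xi^k$, where

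$$\xi^1=(d,ta_2),\qquad \xi^{k+1}=\Pi_\Sigma(\xi^k+ta).$$

The only fixed point of this recursion is $a$, and $\xi^1\notin\mathbb Ra$.

Suppose that $\xi^k\notin\mathbb Ra$ but $\xi^{k+1}\in\mathbb Ra$. The outer normal $\xi^k+ta-\xi^{k+1}$ is then not a multiple of $a$. So $\xi^{k+1}$ must be the point where $\mathbb Ra$ crosses the open chord, and $\xi^k_1+ta_1<d$. This is impossible, because $\xi^k_1\ge d$. Thus the iteration never terminates, a contradiction.

*Part (iv): conclusion.* Consider the closed set $\overline U\cup\bigcup_{i\text{ active}}\overline{S_i}$. By part (iii), each of its points outside $Y$ is interior to it in $S$. Since $S\setminus Y$ is connected and dense, this set is all of $S$.

For distinct active indices $i$ and $j$, the cap $S_j$ misses $\Gamma_i$, and $S_i$ misses $\Gamma_j$. If these connected caps met, each would contain the other. They are therefore disjoint.

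The capped ball that they define has boundary $\overline U\cup\bigcup_{i\text{ active}}\operatorname{conv}\Gamma_i$. This lies in $\partial Q$, so the capped ball equals $Q$. ∎

*Remark.* Let $J(u)=\min_v\{\|u-v\|+\tau\|v\|_1\}$ with $\tau>0$, so that $Q=B\cap[-\tau,\tau]^n$. For $n\ge4$, this norm has the property in Theorem 5.2 exactly when $\tau\le1/\sqrt n$ or $\tau\ge1/\sqrt2$.

Yet every central section of $Q$ has finitely many slopes, for every $\tau$. Indeed, an exposed face is either a point of $S$, or has the same shortest element as a face of the section of the cube. So Theorem 3.4 cannot be extended to all $\mu$.

### 5.3. The expected number of iterations.

We finally ask whether $K$ can have a finite mean. Xiong [19] proved upper bounds that grow roughly as the inverse failure probability for a primal-dual method on random linear programs, and observed such tails numerically. For (1.2), the exact asymptotics can be found for each fixed matrix.

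**Theorem 5.3.** *Fix $A$ and $\mu$, and let $f\sim\mathcal N(0,\sigma^2I_m)$.*

1. *If $J$ is a polyhedral norm, then*
$$\lim_{k\to\infty}k\,\mathbb P(K>k)=\frac{\mu}{\sigma^2}\,\mathbb E\,J(u_{\rm opt}).$$
*In particular, $\mathbb EK=\infty$.*
2. *If $J$ is any norm and $\mathbb EK<\infty$, then $s(f)$ is almost surely constant.*

*Proof.* By (2.2), the map $f\mapsto y^k$ is $(k/\mu)$-Lipschitz.

*Part 1.* Let $\varphi$ be the density of $f$, and let $R=\operatorname{diam}P$. For an edge $e$ of $P$, let $\ell_e$ be its length and $\nu_e$ a unit vector along it. Call $N_e=\{x:e\subset\partial h(x)\}\subset\nu_e^\perp$ its *wall*. Away from the walls, $\partial h$ is locally constant.

If $K>k+1$, then $y^k\in\partial h(f-r^k)\setminus\partial h(f)$. So $f$ is within $\mu R/k$ of a wall. Discard an $O(1/k)$-neighborhood of the normal cones of codimension two, which has probability $O(k^{-2})$. The remaining such $f$ have a unique representation $x+t\nu_e/k$ with $x\in\operatorname{ri}N_e$ and $|t|\le\mu R$. Hence

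$$k\,\mathbb P(K>k+1)=\sum_e\int_{N_e}\int_{-\mu R}^{\mu R}\mathbf 1\{K(x+t\nu_e/k,\mu)>k+1\}\,\varphi(x+t\nu_e/k)\,dt\,dx+O(1/k).\tag{5.1}$$

Fix $x\in\operatorname{ri}N_e$. With data $x$, the iteration stops at some step $k_0$, at a point of $e$. Let $\ell_\pm$ be the distances from that point to the endpoints in the directions $\pm\nu_e$.

With data $x+\theta\nu_e$, the iterate $y^{k_0}$ moves by $O(|\theta|)$, and $\|r^k\|\le\|r^{k_0}\|=O(|\theta|)$ for $k\ge k_0$. Since $\partial h(x')\subset e$ for $x'$ near $x$, all these iterates lie on $e$ when $\theta$ is small. They advance by $|\theta|/\mu$ per step until they reach an endpoint. Thus $|\theta|K\to\mu\ell_\pm$ as $\theta\to0^\pm$.

The indicator in (5.1) therefore converges, for almost every $t$, to that of $(-\mu\ell_-,\mu\ell_+)$. This interval has length $\mu\ell_e$, wherever the iteration stopped. By dominated convergence, the limit of (5.1) is $\mu\sum_e\ell_e\int_{N_e}\varphi$.

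The gradient of $h$ jumps by $\ell_e\nu_e$ across $N_e$. The divergence theorem on each normal cone gives

$$\sum_e\ell_e\int_{N_e}\varphi=-\int\langle\nabla h,\nabla\varphi\rangle=\frac{\mathbb E\langle f,\nabla h(f)\rangle}{\sigma^2}=\frac{\mathbb E\,h(f)}{\sigma^2},$$

which is the classical edge formula for the mean width.

*Part 2.* Since $K$ is almost surely finite and depends only on $f/\mu$, Fubini's theorem and Theorem 3.3 show that almost every $f$ is straight. By Alexandrov's theorem [18], $\partial h$ is differentiable almost everywhere, with symmetric derivative. Lemma 3.1 then gives $\nabla s=0$ almost everywhere.

The Lipschitz function $g_k=\|y^k\|$ equals $s$ almost everywhere on $\{K\le k+1\}$. Its gradient thus vanishes almost everywhere on that set. The Maurey–Pisier inequality [14] gives

$$\mathbb E|g_k-\mathbb Eg_k|\le\sigma\sqrt{\pi/2}\;\mathbb E\|\nabla g_k\|\le\frac{\sigma}{\mu}\sqrt{\pi/2}\;k\,\mathbb P(K>k+1).$$

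The right side tends to zero when $\mathbb EK<\infty$. Since $g_k\to s$ almost surely and boundedly, $s$ is almost surely constant. ∎

Finite means do occur. For the complex $\ell_1$-norm with $A=I$, formula (3.1) gives $\mathbb P(K>k)=O(k^{-2})$.

## 6. Conclusion.

For semialgebraic problems, Bregman iteration terminates on all data at small $\mu$ exactly when the norm of the shortest dual certificate takes finitely many values, and it then needs at most two steps. This criterion accounts for real basis pursuit and for the nonpolyhedral denoising examples together. It also shows that the finite termination of [21] does not carry over to isotropic total variation, or to complex Fourier sampling and matrix completion outside the cases listed in section 4.

Termination for every $\mu$ is a stronger property. We have characterized it for norms over all matrices, and for semialgebraic norms in dimension at least four over matrices with orthonormal rows. A characterization for a single arbitrary matrix remains open.
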